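# A Short Proof of Cluster Recovery for sDBSCAN

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Xu and Pham's recovery theorem for *sDBSCAN*, a random projection-based variant of DBSCAN. The theorem says that a cluster is recovered when every two neighboring core points have logarithmically many core neighbors in common. The original argument relies on Karger's sampling theorem and on the asymptotic theory of concomitants, and it treats the discovered edges as independent. Our proof needs none of these. Resampling one Gaussian vector shows that the searches made by common neighbors are asymptotically independent, and a union bound over a spanning tree finishes the proof with explicit constants.

## 1 Introduction

DBSCAN [3] forms clusters by linking nearby points that lie in dense regions. Exact neighborhoods are expensive in high dimensions, so sDBSCAN [10] draws $D$ Gaussian vectors and lets each point search only the lists attached to its $k$ closest and $k$ furthest vectors.

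The main result of Xu and Pham is the final lemma of [10, Section 4.2]. Suppose that DBSCAN finds $l$ clusters with $n_1,\dots,n_l$ core points, and that neighboring core points always have at least $t$ core neighbors in common. The result gives a constant $c$ such that, for large $D$, the condition

$$t\,(1-4^{-k})\ \ge\ c\,\big(\log(1/\delta)+\log n_i\big)\qquad\text{for all } i\in[l] \tag{1}$$

ensures recovery with probability at least $1-\delta$. Throughout, $\log$ has base 2.

**Prior arts on cluster recovery.** Jiang, Jang and Łącki [4] analyze a subsampled DBSCAN by bounding the min-cut of each cluster and applying Karger's theorem [5], which rests on counting near-minimum cuts. Xu and Pham follow this route, as do Pham, Zheng and Phibbs [8, Theorem 5] for a later algorithm. We know of no other proof. Karger's theorem concerns independently sampled edges. In sDBSCAN, all neighbors of a point are tested against the same vectors, so the edges can remain dependent even as $D\to\infty$ (Section 4.3).

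**Prior arts on our tools.** Joining two vertices through one of many common neighbors is the textbook proof that a dense random graph has diameter two. Le [6] uses the same two-step paths for spectral sparsification. The limit law of an extreme Gaussian vector in one direction goes back to David and Galambos [2], and Pham [7] applied it to similarity search. Asymptotic independence of Gaussian maxima is due to Sibuya [9], and much finer limit theorems are known for Gaussian polytopes [1]. Our Lemma 1 belongs to this classical theory, and we claim no novelty for its statement.

**Contribution.** To join two neighboring core points, we ask *one common neighbor to find both of them*. Dependence within a search then costs only a union bound, while independence between searches has a one-paragraph proof. No cuts are needed, and we use no result of [10].

We obtain (1) with $c=2$ for any given cluster, which is the guarantee that the argument in [10] addresses. For all clusters at once we obtain $c=2(1+\log l)$. Section 4.3 shows that the simultaneous statement is false for a constant independent of $l$. It also justifies two conventions that we make explicit: "large $D$" depends on the data, and each list holds at least $minPts$ points.

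## 2 Preliminary

This section fixes the notation for DBSCAN and proves the one fact we need about random projections.

### 2.1 DBSCAN

Let $X\subset\mathcal S^{d-1}$ be a set of $n\ge minPts$ points. Let $0<\varepsilon<2$ and $\rho=1-\varepsilon^2/2$. (Section 4.3 covers the degenerate range $\varepsilon\ge2$.) The neighborhood of $q\in X$ is

$$B(q)=\{x\in X:\|x-q\|\le\varepsilon\}=\{x\in X: x^\top q\ge\rho\},$$

and $q$ is *core* if $|B(q)|\ge minPts$. Let $G$ be the graph on the core points in which neighbors are adjacent. Its components $G_1,\dots,G_l$, of sizes $n_1,\dots,n_l$, define the DBSCAN clusters.

### 2.2 Extreme random projections

Let $r_1,\dots,r_D$ be independent $N(0,I_d)$ vectors, and put $a=\sqrt{2\ln D}$. A unit vector $w$ *selects* the vector $r(w)$ among $r_1,\dots,r_D$ that maximizes $w^\top r_j$. Thus $r(w)$ is the closest vector to $w$, and $r(-w)$ is the furthest. Define

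$$Y_w=r(w)-a\,w .$$

All limits are taken as $D\to\infty$ with everything else fixed, and "w.h.p." means with probability $1-o(1)$.

**Lemma 1.** *For every finite set $U$ of unit vectors, $(Y_w)_{w\in U}$ converges in distribution to a family $(g_w)_{w\in U}$ of independent vectors with $g_w\sim N(0,I-ww^\top)$.*

*Proof.* Write $r(w)=M_w w+Z_w$ with $Z_w\perp w$. The selection depends only on the numbers $w^\top r_j$, and these are independent of the components orthogonal to $w$. Hence $Z_w$ has exactly the law of $g_w$.

The number $M_w$ is the maximum of $D$ standard normals. Let $\varphi$ be their density. Since $e^{-a^2/2}=1/D$, for fixed $\eta>0$ and large $D$ we have

$$\Pr[M_w>a]\le \frac{D\varphi(a)}{a}\to0,\qquad \Pr[M_w<a-2\eta]\le e^{-D\eta\,\varphi(a-\eta)}\to0 . \tag{2}$$

So $Y_w-Z_w\to0$ in probability. In particular, each $Y_w$ is bounded in probability, and for $v\ne w$,

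$$r(v)-r(w)=a(v-w)+Y_v-Y_w\ne0\quad\text{w.h.p.} \tag{3}$$

Now fix $w\in U$. Form a second sample by replacing $r(w)$ with $M_ww+Z'$, where $Z'$ is a fresh independent copy of $Z_w$. The two samples have the same law, because given all the numbers $w^\top r_j$, the orthogonal components are i.i.d. $N(0,I-ww^\top)$ in both.

In both samples, $w$ selects the altered position. Applying (3) to each sample, w.h.p. no other $v\in U$ selects that position in either. Every such $v$ then selects the best of the same $D-1$ vectors in both samples. Therefore the law of $(Z_w,(Z_v)_{v\ne w})$ is within $o(1)$, in total variation, of the law of $(Z',(Z_v)_{v\ne w})$. Here $Z'$ is independent of the other entries, so induction on $|U|$ completes the proof. ∎

## 3 Random projection-based clustering

The recovery theorem concerns the version of sDBSCAN with adaptive lists [10, Section 4.2]. We keep the minimum list length $minPts$ that [10, Section 4.1] uses to identify core points.

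> **Algorithm 1: sDBSCAN with adaptive lists**
>
> **Inputs:** $X$, $\varepsilon$, $minPts$, $k\ge1$, and the vectors $r_1,\dots,r_D$.
>
> 1. Form the lists $S_j=\{x\in X:x^\top r_j\ge\rho a\}$ and $R_j=\{x\in X:x^\top r_j\le-\rho a\}$. Pad any list shorter than $minPts$ to that length, using the next largest projections for $S_j$ and the next smallest for $R_j$.
> 2. Each $q\in X$ scans $S_j$ for its $k$ closest vectors and $R_j$ for its $k$ furthest vectors. If a scanned point $x$ lies in $B(q)$, we say that $q$ *finds* $x$. Put $x$ in $\widetilde B(q)$ and $q$ in $\widetilde B(x)$.
> 3. Declare $q$ core if $|\widetilde B(q)|\ge minPts$.
> 4. Link two declared core points if either finds the other. Return the components.

We say that $G_i$ is *recovered* if its vertex set is one of the returned components. Border points are attached afterwards and do not affect the graphs $G_i$.

## 4 Theoretical analysis

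We treat the vertices of $G$ first and its edges second. Only the closest and the furthest vector of each point are used, so the argument holds for every $k\ge1$.

### 4.1 Identify core points

**Lemma 2.** *W.h.p., the declared core points are exactly the core points.*

*Proof.* Since $\widetilde B(q)\subseteq B(q)$, every declared core point is core. Conversely, Lemma 1 gives, for all $x,q\in X$,

$$x^\top r(q)/a\ \to\ x^\top q\quad\text{in probability}. \tag{4}$$

The limit is at least $\rho$ for $x\in B(q)$ and less than $\rho$ otherwise. So w.h.p., for every $q$, the points of $B(q)$ have larger projections on $r(q)$ than all other points. If $q$ is core, it then finds the first $minPts$ points in the list of $r(q)$. ∎

### 4.2 Ensure sDBSCAN's quality

We use the same hypothesis as [10].

**Assumption 1.** *For every edge $uv$ of $G$, the set $B(u)\cap B(v)$ contains at least $t$ core points.*

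Call an edge $uv$ *bridged* if some core point $w\in B(u)\cap B(v)$ finds every point of $\{u,v\}\setminus\{w\}$.

**Lemma 3.** *Under Assumption 1, each edge of $G$ fails to be bridged with probability at most $2^{-t/2}+o(1)$.*

*Proof.* Fix an edge $uv$. Choose a set $W$ of at least $t/2$ core points in $B(u)\cap B(v)$, no two of them antipodal.

Let $w\in W$ and $x\in\{u,v\}\setminus\{w\}$. If $w$ does not find $x$, then $x^\top r(w)<\rho a$ and $x^\top r(-w)>-\rho a$. Since $x^\top w\ge\rho$, this implies

$$x^\top Y_w\ \le\ 0\ \le\ x^\top Y_{-w}. \tag{5}$$

Call $w$ *bad* if (5) holds for at least one such $x$. If $uv$ is not bridged, then every $w\in W$ is bad.

Apply Lemma 1 to the $2|W|$ distinct vectors $\pm w$, and consider (5) with $g$ in place of $Y$. We have $x\ne w$ by choice, and $x\ne-w$ because $\rho>-1$. So $x^\top g_w$ and $x^\top g_{-w}$ are independent, centered, nondegenerate normals, and (5) has probability $1/4$.

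There are at most two choices of $x$. In the limit, each $w$ is therefore bad with probability at most $1/2$, independently over $W$. The condition that every $w$ is bad defines a closed set, so convergence in distribution bounds its probability by $2^{-|W|}+o(1)$. ∎

A union bound now gives the main result.

**Theorem 4.** *Under Assumption 1, for each $i\in[l]$,*

$$\Pr[G_i\text{ is not recovered}]\ \le\ (n_i-1)\,2^{-t/2}+o(1). \tag{6}$$

*Consequently, the following hold for $0<\delta<1$ and all sufficiently large $D$.*

*(a) If (1) holds with $c=2$, each $G_i$ is recovered with probability at least $1-\delta$.*

*(b) If $t\ge2\log(N/\delta)$, where $N=\sum_i n_i$, then $G_1,\dots,G_l$ are all recovered with probability at least $1-\delta$. The same is true if (1) holds with $c=2(1+\log l)$.*

*Proof.* On the event of Lemma 2, sDBSCAN builds a spanning subgraph of $G$, so it never merges clusters. In this subgraph, the ends of every bridged edge are connected. Hence $G_i$ is recovered if the $n_i-1$ edges of a fixed spanning tree of $G_i$ are bridged. Lemma 3 gives (6).

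In (a) we have $t\ge2\log(n_i/\delta)$, so the first term of (6) is strictly less than $\delta$. In (b), summing (6) over $i$ gives $(N-l)2^{-t/2}+o(1)$, and again the first term is strictly less than $\delta$.

For the last sentence, let $n_*=\max_i n_i$. If $n_*=1$, the sum is $o(1)$. Otherwise $\log N\le\log l+\log n_*\le(1+\log l)\log n_*$, so (1) implies $t\ge2\log(N/\delta)$. ∎

### 4.3 Discuss the guarantee

The proof is complete. The remarks below compare it with the statement in [10].

**The independent-edge model.** Suppose, as the argument in [10, Section 4.2] does, that the core points are known and that each edge is kept independently with probability at least $1-4^{-k}\ge3/4$. Then no limit is needed. An edge $uv$ is lost with probability at most $1/4$, and each of $t-2$ edge-disjoint two-step paths from $u$ to $v$ is lost with probability at most $1/2$. The spanning tree bounds the failure probability of $G_i$ by $(n_i-1)2^{-t}$. These lines replace the min-cut bound and Karger's theorem, with $c=1$.

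**Data without ties.** By (4), every neighbor at distance strictly less than $\varepsilon$ is found w.h.p. If no two core points are at distance exactly $\varepsilon$, all clusters are therefore recovered w.h.p., whatever $t$ and $l$ are.

The same conclusion holds for $\varepsilon\ge2$. The only possible ties are then antipodal pairs with $\varepsilon=2$, and $w$ finds $-w$ whenever $M_w\le a$, which holds w.h.p. by (2).

In the remaining remarks, $k=1$ and $\varepsilon=1$. A *simplex* is a set of $s\ge3$ unit vectors with pairwise inner products $\rho=1/2$. For $minPts\le s$, it is one cluster with $t=s$.

**The edges are dependent.** For distinct vertices $w,x,y$ of a simplex, $x^\top g_w$ and $y^\top g_w$ have correlation $1/3$. So the threshold tests for $wx$ and $wy$ stay correlated in the limit.

**The simultaneous constant must depend on $l$.** Take $l$ mutually orthogonal simplices and $minPts=1$. W.h.p. each scanned list already contains the scanning point, so it is not padded. The vertices are linearly independent, so for each vertex $w$ the variables $x^\top g_w$, $x\neq w$, have a nonsingular Gaussian law.

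By Lemma 1, with limiting probability $p=p(s)>0$ no vertex of a given simplex finds another, and these events are independent in the limit. All clusters are thus recovered with probability at most $(1-p)^l+o(1)$. Given any $c$, choose $s$ so that (1) holds with $\delta=1/2$, and then take $l$ large.

**The minimum list length is needed.** Take one simplex with $minPts=s$ and omit the padding. All vertices are declared core only if every edge is found. In the limit, each of $\lfloor s/2\rfloor$ disjoint edges is missed from both ends with probability $1/16$, independently. Recovery then has probability at most $(15/16)^{\lfloor s/2\rfloor}+o(1)$. Only Lemma 2 uses the padding, so it can be dropped when the core points are given.

**The choice of $D$ must depend on the geometry.** Let $minPts=1$ and $u^\top v=1/2$. With probability tending to $1/16$, each of $u,v$ strictly passes its own two threshold tests and strictly fails those of the other.

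Replace each of $u,v$ by $s$ points on the arc between them, within distance $\eta$ of that endpoint. This gives one cluster with $t=n=2s$. For fixed $D$ and $\eta\to0$, almost surely each point eventually selects the same vectors as its endpoint, and the strict inequalities persist. So for every $s$ and every $D$ above an absolute constant, some such data set is split with probability more than $1/20$. No choice of a large $D$ in terms of $n,t,k,\varepsilon,\delta$ alone can suffice.

## 5 Conclusion

The recovery guarantee for sDBSCAN follows from a resampling argument and a union bound over a spanning tree. Like the original result, it concerns adaptive lists and sufficiently many Gaussian vectors. It does not cover the fixed-length lists and structured projections used in the implementation.
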